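# A short convergence proof for a double inertial proximal gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kesornprom, Inkrong, Witthayarat and Cholamjiak proved that a two-step forward-backward algorithm with linesearch and double inertia converges weakly to a solution of a solvable convex minimization problem, provided that the inertial parameters are summable and the step sizes stay away from zero. We give a short, self-contained proof of their theorem, including its explicit bound on the iterates. The main observation is that the slack in this bound never decreases. One induction then gives the bound and, under the same conditions on the parameters, the convergence of both the distances to solutions and the objective values. The argument needs no auxiliary lemma on real sequences, no maximal monotonicity, and no uniform continuity of the gradient.

**Keywords:** forward-backward algorithm; convex minimization; inertial extrapolation; linesearch; weak convergence

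**Mathematics Subject Classification:** 65K05, 90C25

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. We consider the problem

$$\min_{u\in\mathcal H}F(u),\qquad F=f+g, \tag{1.1}$$

where $f:\mathcal H\to\mathbb R$ is convex and differentiable, and $g:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. For each $\beta>0$, the solution set $\Gamma^*$ of (1.1) is the set of fixed points of the forward-backward (FB) operator

$$T_\beta=(I+\beta\partial g)^{-1}(I-\beta\nabla f).$$

In the classical analysis of the iteration $u_{n+1}=T_{\beta_n}u_n$, the step sizes are tied to a Lipschitz constant of $\nabla f$; see Combettes and Wajs [5].

Bello Cruz and Nghia [3] dispensed with this constant by reducing $\beta_n$ until

$$\beta_n\|\nabla f(u_{n+1})-\nabla f(u_n)\|\le\gamma\|u_{n+1}-u_n\|,$$

where $0<\gamma<1/2$. Salzo [14] analyzed this and several other linesearches in a common framework. In 2019, Kankam et al. [10] introduced a linesearch that tests two consecutive steps together:

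$$w_n=T_{\beta_n}u_n,\qquad u_{n+1}=T_{\beta_n}w_n. \tag{1.2}$$

Inertial extrapolation goes back to Polyak [13]. In 2024, Kesornprom et al. [11] started the two steps (1.2) from the point

$$z_n=u_n+\theta_n(u_n-u_{n-1})+\alpha_n(u_{n-1}-u_{n-2})$$

instead of $u_n$. Their main result [11, Theorem 3.5] assumes that $\Gamma^*\ne\emptyset$, that $\nabla f$ is bounded and uniformly continuous on bounded sets, that $\{\theta_n\}$ and $\{\alpha_n\}$ are nonnegative and summable, and that $\liminf\beta_n>0$. It bounds the distance from $u_n$ to each solution by an explicit product and shows that $\{u_n\}$ converges weakly to a solution.

The proof in [11] is the only proof of this theorem that we know. It obtains the bound from a recurrence lemma of Inkrong and Cholamjiak [9], motivated by Hanjing and Suantai [8]. It then shows that several residuals vanish, and identifies the weak cluster points through the uniform continuity of $\nabla f$ and the maximal monotonicity of $\nabla f+\partial g$. The general inertial theorems of Combettes and Glaudin [4, Theorem 3.1] and Cortild and Peypouquet [6, Theorem 2.1] do not remove this work. The first assumes a summability condition on the orbit, the second treats one-step inertia with a monotonicity condition on the parameters, and both need a separate hypothesis to identify cluster points.

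This note gives a simpler proof of the whole theorem.

- One chain of inequalities, (3.3) below, accounts for all effects of inertia. It replaces the recurrence lemma, the convergence principle for sequences with summable errors, and the expansion of the squared distance from $z_n$ to a solution.
- The same chain makes the objective values converge to the minimum. Cluster points are then solutions by lower semicontinuity, and no residual has to be shown to vanish.
- Nothing is lost in generality. The regularity assumption on $\nabla f$ is used only to show that the linesearch terminates, and the endpoint $\gamma=1/4$, excluded in [11], is allowed.

Several ingredients are known. The one-step inequality (2.1) is the computation in [3, Proposition 4.1], a relative of [2, Lemma 2.3]. Its two-step form (3.2) is [11, (3.8)] with some terms dropped, and rests on the linesearch of [10]. Identifying cluster points through objective values is classical; see, for example, [7, 14]. So is making a sequence monotone by subtracting its accumulated errors; see the proof of [4, Example 2.5]. Our contribution is to let the product in the theorem play the role of the accumulated error, so that boundedness need not be proved first, and to organize the whole proof around this choice.

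Section 2 proves two standard lemmas. Section 3 states the algorithm and proves the theorem, and Section 4 concludes. For numerical experiments with the algorithm, see [11].

## 2. Preliminaries

We use the following textbook facts [1]. The map $(I+\beta\partial g)^{-1}$ is everywhere defined, single-valued and nonexpansive. A lower semicontinuous convex function is weakly lower semicontinuous. Every bounded sequence in $\mathcal H$ has a weakly convergent subsequence; limits of such subsequences are called weak cluster points.

**Lemma 2.1.** *Let $f,g$ be as in (1.1), $\beta>0$, $x\in\mathcal H$, $y=T_\beta x$ and $v\in\operatorname{dom}g$. Then*

$$\beta\big(F(y)-F(v)\big)\le\langle x-y,y-v\rangle+\beta\|\nabla f(x)-\nabla f(y)\|\,\|x-y\|. \tag{2.1}$$

*Proof.* The definition of $y$ says that $\beta^{-1}(x-y)-\nabla f(x)\in\partial g(y)$. This and the convexity of $f$ give

$$\begin{aligned}
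g(y)-g(v)&\le\langle\beta^{-1}(x-y)-\nabla f(x),\,y-v\rangle,\\
f(x)-f(v)&\le\langle\nabla f(x),\,x-v\rangle,\\
f(y)-f(x)&\le\langle\nabla f(y),\,y-x\rangle.
\end{aligned}$$

Add the three lines. The gradient terms sum to $\langle\nabla f(x)-\nabla f(y),x-y\rangle$, so (2.1) follows from the Cauchy–Schwarz inequality. □

**Lemma 2.2** (Opial [12]). *Let $C\subset\mathcal H$ be nonempty. Suppose that $\{\|u_n-v\|\}$ converges for every $v\in C$ and that $C$ contains all weak cluster points of $\{u_n\}$. Then $\{u_n\}$ has a weak limit in $C$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak cluster points $p,q$ coincide. Since $p,q\in C$, the quantity

$$2\langle u_n,p-q\rangle=\|u_n-q\|^2-\|u_n-p\|^2+\|p\|^2-\|q\|^2$$

converges. Passing to the two subsequences gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. □

## 3. Algorithm and convergence theorem

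Throughout this section, $\Gamma^*\neq\emptyset$. The other standing assumptions of [11] are:

**(A1)** $f:\mathcal H\to\mathbb R$ is convex and differentiable, and $g$ is proper, convex and lower semicontinuous.

**(A2)** On each bounded set, $\nabla f$ is bounded and uniformly continuous.

**Algorithm 3.1** ([11, Algorithm 3.2], with $\gamma=1/4$ also allowed).

**Initialization.** Choose $0<\gamma\le\frac14$, $\delta>0$, $\sigma\in(0,1)$, nonnegative sequences $\{\theta_n\}$ and $\{\alpha_n\}$, and points $u_{-1},u_0,u_1\in\mathcal H$. Perform the following steps for $n=1,2,\dots$

**Step 1.** Set
$$z_n=u_n+\theta_n(u_n-u_{n-1})+\alpha_n(u_{n-1}-u_{n-2}).$$

**Step 2.** Set
$$w_n=T_{\beta_n}z_n,\qquad u_{n+1}=T_{\beta_n}w_n,$$
where $\beta_n$ is the first of the numbers $\delta,\delta\sigma,\delta\sigma^2,\dots$ for which these points satisfy

$$\beta_n\max\big\{\|\nabla f(z_n)-\nabla f(w_n)\|,\ \|\nabla f(w_n)-\nabla f(u_{n+1})\|\big\}\le\gamma\big(\|z_n-w_n\|+\|w_n-u_{n+1}\|\big). \tag{3.1}$$

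The next lemma, quoted without proof in [11], says that the algorithm is well defined. We prove it for completeness. It plays no part in the proof of Theorem 3.3.

**Lemma 3.2.** *Under (A1) and (A2), some trial step size satisfies (3.1), whatever the point $z_n\in\mathcal H$.*

*Proof.* Write $z=z_n$. For $\beta=\delta\sigma^k$, put $w=T_\beta z$ and $u=T_\beta w$, and write the test (3.1) as $\beta m\le\gamma r$, where $r=\|z-w\|+\|w-u\|$. Suppose that $\gamma r<\beta m$ for all $k$, and let $k\to\infty$.

Fix $v\in\Gamma^*$. Since $T_\beta v=v$, we have $\|T_\beta x-v\|\le\|x-v\|+\delta\|\nabla f(x)-\nabla f(v)\|$ for all $x$. Hence $w$, $u$ and $m$ stay bounded by (A2), and so $r\to0$. Continuity of $\nabla f$ at $z$ now gives $m\to0$, and so $r/\beta\to0$. By (2.1),

$$F(w)-F(v)\le(r/\beta)\|w-v\|+mr\to0 .$$

As $w\to z$, lower semicontinuity gives $z\in\Gamma^*$. But then $u=w=z$ and $r=m=0$, a contradiction. □

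The following statement contains [11, Theorem 3.5].

**Theorem 3.3.** *Assume (A1) and $\Gamma^*\ne\emptyset$, and let $\{u_n\}$ be a sequence generated by Algorithm 3.1.*

*(i) For every $v\in\Gamma^*$ and $n\ge1$,*

$$\|u_{n+1}-v\|\le K\prod_{j=1}^n(1+2\theta_j+2\alpha_j),\qquad K=\max\{\|u_{-1}-v\|,\|u_0-v\|,\|u_1-v\|\}.$$

*(ii) If $\sum\theta_n<\infty$, $\sum\alpha_n<\infty$ and $\liminf\beta_n>0$, then $F(u_n)\to\min F$ and $\{u_n\}$ has a weak limit in $\Gamma^*$.*

*Proof.* Fix $v\in\Gamma^*$, and put $a=\|z_n-w_n\|$ and $b=\|w_n-u_{n+1}\|$. Add (2.1) for the pairs $(x,y)=(z_n,w_n)$ and $(w_n,u_{n+1})$, and drop the term $\beta_n(F(w_n)-F(v))\ge0$. By (3.1), the two gradient terms total at most $\gamma(a+b)^2$. The identity $2\langle x-y,y-v\rangle=\|x-v\|^2-\|y-v\|^2-\|x-y\|^2$ and the bound $\gamma\le\frac14$ therefore give

$$\begin{aligned}
0\le2\beta_n\big(F(u_{n+1})-F(v)\big)&\le\|z_n-v\|^2-\|u_{n+1}-v\|^2-a^2-b^2+\tfrac12(a+b)^2\\
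&\le\|z_n-v\|^2-\|u_{n+1}-v\|^2 .
\end{aligned}\tag{3.2}$$

(i) Let $R_1=K$ and $R_{n+1}=(1+2\theta_n+2\alpha_n)R_n$. Suppose that $u_{-1},\dots,u_n$ lie in the closed ball with center $v$ and radius $R_n$, as they do for $n=1$. Any two of them are at most $2R_n$ apart, so

$$\|z_n-u_n\|\le2(\theta_n+\alpha_n)R_n=R_{n+1}-R_n .$$

The induction hypothesis, the triangle inequality and (3.2) give, in this order,

$$\boxed{\,0\ \le\ R_n-\|u_n-v\|\ \le\ R_{n+1}-\|z_n-v\|\ \le\ R_{n+1}-\|u_{n+1}-v\|.\,} \tag{3.3}$$

Thus $u_{-1},\dots,u_{n+1}$ lie in the ball of radius $R_{n+1}\ge R_n$. By induction, (i) and (3.3) hold for all $n$.

(ii) The nondecreasing sequence $\{R_n\}$ is bounded by $K\exp\big(2\sum_j(\theta_j+\alpha_j)\big)$, so it converges. By (3.3), the slack $R_n-\|u_n-v\|$ is also nondecreasing and bounded, and $R_{n+1}-\|z_n-v\|$ lies between two consecutive values of it. Hence $\|u_n-v\|$ and $\|z_n-v\|$ converge to the same finite limit.

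The right-hand side of (3.2) therefore tends to zero. Since $\liminf\beta_n>0$, we get $F(u_n)\to F(v)=\min F$. By weak lower semicontinuity of $F$, every weak cluster point of $\{u_n\}$ belongs to $\Gamma^*$. As $v\in\Gamma^*$ was arbitrary, Lemma 2.2 applies with $C=\Gamma^*$. □

**Remark 3.4.** This proof and the one in [11] share the estimate (3.2) and Opial's lemma. Between these two points, [11] takes five steps:

1. It applies the recurrence lemma [11, Lemma 3.1] to obtain boundedness.
2. It deduces that the inertial errors are summable, and from this that $\|u_n-v\|$ converges.
3. It expands $\|z_n-v\|^2$ and shows that the residuals vanish [11, (3.12)–(3.17)].
4. It passes from residuals to gradients by uniform continuity [11, (3.18)].
5. It takes a limit in a monotonicity inequality [11, (3.19)] and invokes the maximal monotonicity of $\nabla f+\partial g$.

Here (3.3) does the work of the first two steps. Its middle term gives the limit of $\|z_n-v\|$, which makes the other three unnecessary.

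## 4. Conclusions

The convergence theorem of Kesornprom et al. follows from the standard FB inequality, Opial's lemma, and the monotonicity of the slack in the theorem's own bound. For a solvable problem, with summable inertial parameters and step sizes bounded away from zero, the proof also gives convergence of the objective values. It uses Step 1 only through the estimate $\|z_n-u_n\|\le(\theta_n+\alpha_n)\operatorname{diam}\{u_{-1},\dots,u_n\}$. Theorem 3.3 therefore holds for every extrapolation rule that satisfies this estimate, however many past iterates the rule involves.
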